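# The Minimax Tracking Error of Online Optimisation with Zeroth-Order Oracles

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies the tracking of time-varying σ-strongly convex costs on $\mathbb R^n$, with condition number κ, from two function values per round. The minimiser moves by at most $V$ per round, and the cost changes by at most δ between the two evaluations. Existing bounds on the asymptotic tracking error are of order at least $n\kappa^2V+n\sqrt{\kappa\delta/\sigma}$. We show that a two-point iteration achieves order $n\kappa V+(n^2\kappa\delta^2V/\sigma^2)^{1/5}$. If $2\le\kappa\le\sqrt n$, no algorithm improves on this by more than an absolute constant, for any $V$ and δ. The first term remains optimal up to $\kappa=n$, even for quadratic costs with $\delta=0$.**

***Index Terms*—Optimization algorithms, Derivative-free optimization, Minimax lower bounds**

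## I. Introduction

In source localisation and online controller tuning, the cost can be measured but not differentiated, and it changes while the measurements are taken. A finite difference is then formed from values of two different functions, and the minimiser moves on before a gradient can be assembled. Shames, Selvaratnam and Manton [1] formalised this setting and bounded the tracking error of a randomised finite-difference iteration. We ask for the smallest error that any algorithm can guarantee.

*Literature Review:* The analysis in [1] builds on Gaussian smoothing [2] and is extended to Hadamard manifolds in [3]. In Euclidean space, both bounds are quadratic in κ and stay positive as the drift tends to zero. Related tracking guarantees exist for simultaneous perturbation [4] and Kiefer–Wolfowitz [5] schemes. In particular, [4] exploits the fact that a disturbance independent of the random perturbation causes no bias. Dynamic regret under a variation budget is characterised in [6]. Tracking with first-order oracles is treated in [7], [8], and [7] obtains error $O(\sqrt\kappa V)$ when past costs can be queried again.

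For a fixed cost observed in noise, Rajaraman and Han [9] obtain lower bounds by hiding the informative region in a tube around an unknown subspace. Building on this, Obozov, Dvinskikh and Gasnikov [10, Theorem 2] show that order $n^2\min\{\kappa,\sqrt n\}/\epsilon^2$ queries in the unit ball are needed for an optimality gap ε, which is tight for $\kappa\le\sqrt n$.

*Contributions:* First, we reduce the drift term of [1], [3] from $n\kappa^2V$ to $n\kappa V$ and replace their error floor by a term that vanishes with $V$. Second, we prove that both new terms are optimal among all randomised algorithms when $2\le\kappa\le\sqrt n$, with no logarithmic loss. To our knowledge, these are the first matching bounds for this model.

The lower bound $n\kappa V$ shows that the acceleration available for fixed costs [2] cannot be carried over. The lower bound for the second term adapts the tube of [9] and is a tracking counterpart of [10, Theorem 2]. It needs its own proof, because our loss is the distance to the minimiser and queries range over all of $\mathbb R^n$.

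## II. Tracking with a Zeroth-Order Oracle

Write $k^+=k+\frac12$. Let $\mathcal F=\{f_k,f_{k^+}:\mathbb R^n\to\mathbb R\mid k\in\mathbb N\}$ be a family fixed in advance, and let $z_k:=\arg\min f_{k^+}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm.

**Assumption 1** (Smoothness and strong convexity)**.** *Each $f\in\mathcal F$ is $C^2$, with $\sigma I\preceq\nabla^2f\preceq LI$ and $\sigma>0$. We set $\kappa:=L/\sigma$.*

**Assumption 2** (Bounded drift)**.** *For some $V>0$ and all $k$, $\|z_{k+1}-z_k\|\le V$.*

**Assumption 3** (Bounded change within a round)**.** *For some $\delta\ge0$ and all $k$ and $x$, $|f_k(x)-f_{k^+}(x)|\le\delta$.*

**Remark II.1.** *The drift bound in [1] is stated from $k^+$ to $k+1$, but its proof uses, and needs, a bound between consecutive targets as in Assumption 2. If only a half-round bound $V_0$ is known, Assumption 2 holds with $V=V_0+\sqrt{2\delta/\sigma}$, because strong convexity gives $\sigma\|z_k-\arg\min f_k\|^2\le2\delta$. In our lower bounds $f_k-f_{k^+}$ is constant in $x$, so they hold under either reading.*

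In round $k$, an *algorithm* announces $x_k$, evaluates $f_k$ at one point, and then evaluates $f_{k^+}$ at one point. Each of these three points is a measurable function of a random seed and the values seen so far. The parameters $\sigma,L,V,\delta$ are known. Define

$$e_k:=\|x_k-z_k\|,\qquad \Delta^\star:=\inf_{\text{algorithms}}\ \sup_{\mathcal F}\ \limsup_{k\to\infty}\mathbb E[e_k],$$

where the supremum is over families satisfying Assumptions 1–3.

We use the iteration

$$x_{k+1}=x_k-\alpha g_k,\qquad g_k:=\frac{f_{k^+}(x_k+\eta U_k)-f_k(x_k+\eta U_k')}{\eta}\,U_k, \tag{1}$$

where $x_0$ is fixed and $U_k,U_k'\sim\mathcal N(0,I_n)$ are all independent. Setting $U_k'=0$ gives the iteration of [1].

To bound the moments of $g_k$, condition on $x_k$ and write $f=f_{k^+}$, $U=U_k$, $U'=U_k'$, $y=x_k+\eta U$ and $G:=\mathbb E\|\nabla f(y)\|^2$. Gaussian integration by parts gives

$$\mathbb E[g_k]=\mathbb E[\nabla f(y)],\qquad \mathbb E[\nabla f(y)^\top\eta U]=\eta^2\,\mathbb E[\operatorname{tr}\nabla^2f(y)]\le nL\eta^2 .$$

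By Assumption 1, $\nabla f(y)^\top(y-z_k)$ is at least $\sigma\|y-z_k\|^2$ and at least $\|\nabla f(y)\|^2/L$. Averaging these two bounds and using $\mathbb E\|y-z_k\|^2\ge e_k^2$,

$$\mathbb E[g_k]^\top(x_k-z_k)\ge\frac\sigma2e_k^2+\frac G{2L}-nL\eta^2. \tag{2}$$

Next let $F(u):=(f(x_k+\eta u)-\mathbb Ef(y))/\eta$. Then $\mathbb EF(U)=0$ and $\mathbb E\|\nabla F(U)\|^2=G$, so $\mathbb EF(U)^2\le G$ by Proposition 7(a) in the appendix. Integrating by parts again,

$$\mathbb E[\|U\|^2F^2]=n\mathbb E[F^2]+2\mathbb E[F\,U^\top\nabla F]\le nG+\tfrac12\mathbb E[\|U\|^2F^2]+2G.$$

Hence $\mathbb E[\|U\|^2F(U)^2]\le(2n+4)G$. By Assumption 3, $g_k=(F(U)-F(U')+\zeta)U$ with $|\zeta|\le\delta/\eta$. Since $F(U')$ is centred and independent of $U$,

$$\mathbb E\|g_k\|^2\le2\big[(2n+4)G+nG\big]+\frac{2n\delta^2}{\eta^2}=(6n+8)G+\frac{2n\delta^2}{\eta^2}. \tag{3}$$

The same quantity $G$ appears in (2) and (3). This permits steps κ times longer than those in [1], up to a constant.

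**Theorem 1.** *Let $\mathcal F$ satisfy Assumptions 1–3, let $\eta>0$ and let $0<\alpha\le1/((6n+8)L)$. Then the iterates (1) satisfy, for all $k\ge0$,*

$$\sqrt{\mathbb E[e_k^2]}\le\Big(1-\frac{\alpha\sigma}2\Big)^ke_0+S+\frac{2V}{\alpha\sigma},\qquad S^2:=2n\kappa\eta^2+\frac{2\alpha n\delta^2}{\sigma\eta^2}. \tag{4}$$

*Proof.* Expand $\|x_k-z_k-\alpha g_k\|^2$ and apply (2) and (3). The coefficient of $G$ is $\alpha^2(6n+8)-\alpha/L\le0$, so

$$\mathbb E[\|x_{k+1}-z_k\|^2\mid x_k]\le(1-\alpha\sigma)e_k^2+\alpha\sigma S^2.$$

Put $r_k:=\sqrt{\mathbb E[e_k^2]}$ and $\varphi(r):=\sqrt{(1-\alpha\sigma)r^2+\alpha\sigma S^2}$. Assumption 2 and Minkowski's inequality give $r_{k+1}\le\varphi(r_k)+V$. The map φ is increasing on $[0,\infty)$, fixes $S$, and has Lipschitz constant at most $\sqrt{1-\alpha\sigma}\le1-\alpha\sigma/2$. Therefore

$$(r_{k+1}-S)_+\le(1-\alpha\sigma/2)(r_k-S)_++V,$$

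and (4) follows by induction. □

**Corollary 2.** *Let $N:=(n^2\kappa\delta^2V/\sigma^2)^{1/5}$. With $V/0:=\infty$, choose*

$$\alpha=\frac1\sigma\min\Big\{\frac1{(6n+8)\kappa},\frac VN\Big\},\qquad\eta^2=\delta\sqrt{\frac\alpha L}+\frac{V^2}{2n\kappa}.$$

*Then, for all $n\ge1$ and $\kappa\ge1$,*

$$\limsup_{k\to\infty}\sqrt{\mathbb E[e_k^2]}\le(12n+17)\kappa V+4N. \tag{5}$$

*Proof.* These choices give $S^2\le V^2+4n\delta\sqrt{\alpha L}/\sigma\le V^2+4N^2$ and $2V/(\alpha\sigma)\le(12n+16)\kappa V+2N$. Substitute in (4). □

**Remark II.2** (Comparison with earlier bounds)**.** *The bound of [1, Corollary 2] is $\Delta=(D+V)/(1-\rho)$, where $D\ge\alpha(n+4)\sqrt{2L\delta}$ and*

$$1-\rho^2=\sigma\alpha-2L^2(n+4)\alpha^2\le\min\Big\{\sigma\alpha,\frac1{8(n+4)\kappa^2}\Big\}.$$

*Hence $1+\rho\ge1.98$, and every admissible tuning has*

$$\Delta\ge15(n+4)\kappa^2V+2n\sqrt{\kappa\delta/\sigma}.$$

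*The same holds for the Euclidean case of [3, Corollary 1]. Since $N=(n\kappa)^{-3/5}(n\kappa^2V)^{1/5}(n\sqrt{\kappa\delta/\sigma})^{4/5}$, the weighted AM–GM inequality bounds the right side of (5) by $(\kappa^{-1}+(n\kappa)^{-3/5})\Delta$. Unlike Δ, it also tends to zero with $V$ for every fixed δ.*

## III. A Minimiser That Evades Every Algorithm

This section shows that the order of (5) cannot be improved in high dimension.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $n\ge4$, $\kappa\ge2$, $\kappa_1:=\min\{\kappa,n\}$ and $\kappa_2:=\min\{\kappa,\sqrt n\}$. For all $V>0$ and $\delta\ge0$,*

$$\Delta^\star\ge c\left[n\kappa_1V+\Big(\frac{n^2\kappa_2\delta^2V}{\sigma^2}\Big)^{1/5}\right]. \tag{6}$$

*Consequently, if $\kappa\le\sqrt n$, or if $\kappa\le n$ and $\delta\le\sigma n^{3/2}\kappa^2V^2$, then up to absolute constants*

$$\Delta^\star\asymp n\kappa V+\Big(\frac{n^2\kappa\delta^2V}{\sigma^2}\Big)^{1/5}.$$

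*Proof.* The last claim follows from (5) and (6), since the condition on δ says that $N\le n\kappa V$. It suffices to prove the two terms of (6) separately.

**Reduction to one block.** A *block* is a random sequence of costs for rounds $0,\dots,T$, independent of the seed. It starts with $f_0=f_{0^+}=\frac\sigma2\|x\|^2$, and every realisation satisfies Assumptions 1–3. Suppose that for every algorithm there is a block with

$$\mathbb P(e_T\ge R)\ge p, \tag{7}$$

where $T,R,p$ do not depend on the algorithm. We claim that $\Delta^\star\ge pR$.

After a block, return the minimiser to the origin along the same path, using costs $\frac\sigma2\|x-z\|^2$. Then apply (7) to the continuing algorithm, treating the entire past as its seed, and repeat. This gives a random admissible $\mathcal F$ and deterministic times $k_j\to\infty$ with $\mathbb E\min\{e_{k_j},R\}\ge pR$. By the reverse Fatou lemma, some realisation of $\mathcal F$ satisfies $\limsup_j\mathbb E[\min\{e_{k_j},R\}\mid\mathcal F]\ge pR$. This proves the claim.

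Taking $T=1$ and $z_1=(\pm V,0,\dots,0)$ with a random sign gives $\Delta^\star\ge V/2$. If the integer $T$ in either construction below is zero, the corresponding term of (6) is at most an absolute multiple of $V$. We may therefore assume $T\ge1$.

Both constructions use the prior $p_d(\theta)\propto(1-\|\theta\|^2)_+^d$ on $\mathbb R^d$, $d\ge2$. Under it, $\|\theta\|^2\sim\mathrm{Beta}(d/2,d+1)$, so its Fisher information is

$$\mathbb E\|\nabla\log p_d(\theta)\|^2=4d^2\,\mathbb E\frac{\|\theta\|^2}{(1-\|\theta\|^2)^2}=\frac{3d^3}{d-1}\le6d^2. \tag{8}$$

### A. The first term

Let $C_*=6480$, $r:=\lceil8n/\kappa_1\rceil$ and $T:=\lfloor(n-2)^2/(C_*r)\rfloor$. Since $T\ge1$, we have $n>200$ and $T\ge n\kappa_1/(72C_*)$.

Draw independently $\theta\sim p_n$, matrices $\Xi_t\in\mathbb R^{n\times r}$ with i.i.d. standard Gaussian entries, and offsets $\xi_t\sim\mathcal N(0,M_t^2)$, with $M_t$ chosen below. For $t=1,\dots,T$ set $f_t=f_{t^+}=h_t+\xi_t$, where

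$$h_t(x):=\tfrac12(x-tV\theta)^\top Q_t(x-tV\theta),\qquad Q_t:=\sigma\Big(I+\frac{\Xi_t\Xi_t^\top}{18r}\Big).$$

Assumptions 2 and 3 hold. By Proposition 7(b), with probability at least $1-e^{-n/2}$ we have $\|\Xi_t\|^2/r\le(2\sqrt{n/r}+1)^2\le9\kappa$. In that case $Q_t\preceq\sigma(1+\kappa/2)I\preceq LI$. To obtain a block, replace any $Q_t$ violating $Q_t\preceq LI$ by $\sigma I$. This changes probabilities by at most $Te^{-n/2}\le1/8$, so we analyse the unmodified sequence.

*Step 1: each round reveals one difference.* Let $y_t,y_t'$ be the two queries of round $t$. The first answer is $\xi_t+h_t(y_t)$, and the second exceeds it by

$$Y_t=tV(y_t'-y_t)^\top Q_t(w_t-\theta),\qquad w_t:=\frac{y_t+y_t'}{2tV}.$$

Consider an ideal experiment in which the two answers are $\xi_t$ and $\xi_t+Y_t$. Given θ, $Q_t$ and a common past, the first answers of the two experiments can be coupled to differ with probability at most $\min\{1,|h_t(y_t)|/M_t\}$. If they agree, so do the second answers.

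The law of $h_t(y_t)$ in the ideal experiment does not depend on $M_t,M_{t+1},\dots$. We can therefore choose $M_1,M_2,\dots$ successively so large that the experiments differ with total probability at most $1/8$. We now work in the ideal experiment and regard the $\xi_t$ as part of the seed. Both $y_t$ and $y_t'$ are then functions of the seed and $Y_1,\dots,Y_{t-1}$.

*Step 2: information grows slowly.* Let $J_t$ be the expected Fisher information of the posterior density of θ given the seed and $Y_1,\dots,Y_t$. The score of this density is the prior score plus the conditional scores of the observations. A round with $y_t=y_t'$ contributes nothing. Each conditional score is centred given θ and the past, so Lemma 4 gives

$$J_t\le J_{t-1}+C_*r\,\mathbb E\|\theta-w_t\|^{-2}. \tag{9}$$

The posterior density is $C^1$ outside finitely many points. If $J_{t-1}<\infty$, its square root after $t-1$ rounds therefore belongs to $H^1(\mathbb R^n)$ almost surely. Hardy's inequality, Proposition 7(c), then gives

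$$\mathbb E\|\theta-w\|^{-2}\le\frac{J_{t-1}}{(n-2)^2} \tag{10}$$

for every $w$ determined by the seed and $Y_1,\dots,Y_{t-1}$. Combining (8)–(10) inductively,

$$J_t\le6n^2\Big(1+\frac{C_*r}{(n-2)^2}\Big)^t\le6en^2\qquad(t\le T).$$

Apply (10) with $t=T$ and $w=x_T/(TV)$. Markov's inequality yields $\mathbb P(e_T\le TV/20)\le24e/400<1/4$. After the two losses of $1/8$, (7) holds with $R=TV/20$ and $p=1/2$. This proves the first term of (6).

### B. The second term

Let $\delta>0$, $m:=\lfloor n/2\rfloor\ge2$ and $K:=\sqrt{\kappa_2}$, so that $K^4\le3m$. Write $a$ for the first $m$ coordinates of $x\in\mathbb R^n$ and $b$ for the next $m$.

Draw $\theta\sim p_m$. Independently, draw $W\in\mathbb R^{m\times m}$ with i.i.d. $\mathcal N(0,1/m)$ entries, conditioned on $\|W\|<4$. This event has probability at least $1/2$ by Proposition 7(b). Let $\Phi=\Phi_{\theta,W}$ be the function of Lemma 5, with minimiser $x^\circ$. It depends on θ only within the tube $\|b-Wa\|\le2/K$. Set

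$$T:=\Big\lfloor\Big(\frac{m^2K^2\delta^2}{8\pi^2\sigma^2V^4}\Big)^{1/5}\Big\rfloor .$$

In round $t=1,\dots,T$, each of the two costs is

$$\sigma(tV)^2\,\Phi\big(x/(tV)\big)+\tfrac\delta2\,\omega,$$

with its own independent constant ω of density $\cos^2(\pi\omega/2)$ on $[-1,1]$. The minimiser is $tVx^\circ$, and Lemma 5 shows that this is a block.

Number the evaluations $i=1,\dots,2T$. After rescaling the queries and the answers, they read $Y_i=\Phi(y_i)+\tau_i\omega_i$, with deterministic $\tau_i\ge\delta/(2\sigma T^2V^2)$. The density of ω is $C^1$ on $\mathbb R$ and has Fisher information $\pi^2$. The location scores $\ell_i$ of the noises $\tau_i\omega_i$ are thus independent and centred, with variances $\iota_i=\pi^2/\tau_i^2$. The choice of $T$ gives

$$\sum_i\iota_i\le m^2K^2. \tag{11}$$

Define

$$\phi_i:=\nabla_\theta\Phi(y_i),\qquad A_i:=mI+\sum_{j\le i}\iota_j\phi_j\phi_j^\top,\qquad A:=A_{2T},\qquad H:=\det(A/m).$$

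By Lemma 5, $\phi_i$ depends only on $y_i$ and $W$.

*Step 1: little is learnt about $W$.* Let $\mathrm{KL}$ be the relative entropy, with respect to the prior, of the law of $W$ given the seed, θ and all the $Y_i$. The likelihood score in $W$ is $\sum_i\ell_i\nabla_W\Phi(y_i)$, a sum of martingale differences. Proposition 7(d), Lemma 5(c) and (11) give

$$\mathbb E[\mathrm{KL}]\le\frac{K^2}{2m}\sum_i\iota_i\le\frac{mK^4}2\le\frac32m^2.$$

*Step 2: the determinant $H$ is small.* Under the same conditioning, the points $y_i$ are fixed. The Gibbs variational inequality and Lemma 6 give

$$\frac m2\,\mathbb E_{\rm posterior}[\log H]\le\mathrm{KL}+\log\mathbb E_{\rm prior}[H^{m/2}]\le\mathrm{KL}+\log2+2em^2.$$

Taking expectations and using $m\ge2$,

$$\mathbb E\log H\le15m. \tag{12}$$

*Step 3: θ cannot be estimated, even given $W$.* We combine the van Trees argument [11] with the self-normalisation of Lai and Wei [12]. Let $Z_i:=\nabla\log p_m(\theta)+\sum_{j\le i}\ell_j\phi_j$ and $Z:=Z_{2T}$. Note that $\ell_i$ is independent of $(Z_{i-1},\phi_i,A_i)$, that $A_i\succeq A_{i-1}$, and that

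$$\iota_i\phi_i^\top A_i^{-1}\phi_i=1-\frac{\det A_{i-1}}{\det A_i}\le\log\frac{\det A_i}{\det A_{i-1}}.$$

It follows that

$$\mathbb E[Z_i^\top A_i^{-1}Z_i]\le\mathbb E[Z_{i-1}^\top A_{i-1}^{-1}Z_{i-1}]+\mathbb E\log\frac{\det A_i}{\det A_{i-1}}.$$

Summing and using (8) and (12) gives $\mathbb E[Z^\top A^{-1}Z]\le21m$.

Let $\hat\theta$ be any function of the seed, $W$ and the $Y_i$, with values in the unit ball. Given the seed and $W$, the joint density of $(\theta,Y_1,\dots,Y_{2T})$ is $C^1$ and compactly supported in θ, and its score in θ is $Z$. With the $Y_i$ held fixed, neither $A$ nor $\hat\theta$ depends on θ. Integration by parts, the AM–GM inequality and Jensen's inequality give

$$\mathbb E[Z^\top A^{-1}(\hat\theta-\theta)]=\mathbb E\operatorname{tr}A^{-1}\ge\mathbb E[H^{-1/m}]\ge e^{-15}.$$

Since $A\succeq mI$, the Cauchy–Schwarz inequality implies $\mathbb E\|\hat\theta-\theta\|^2\ge e^{-30}/21=:2c_0^2$. As $\|\hat\theta-\theta\|\le2$, we obtain $\mathbb P(\|\hat\theta-\theta\|\ge c_0)\ge c_0^2/4$.

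Finally, let $\hat a,\hat b$ be the two groups of coordinates of $x_T/(TV)$. Take $\hat\theta$ to be the projection of $\frac3{2\gamma\varepsilon}(\hat a+W^\top\hat b)$ onto the unit ball, where $\gamma,\varepsilon$ are the absolute constants of Lemma 5. By Lemma 5(b),

$$\|\hat\theta-\theta\|\le\frac{15}{2\gamma\varepsilon}\cdot\frac{e_T}{TV}.$$

Thus (7) holds with $R=2\gamma\varepsilon c_0TV/15$ and $p=c_0^2/4$. Since $T\ge1$, the product $TV$ is at least an absolute multiple of the second term of (6). □

**Remark III.1.** *Some restriction on κ in terms of $n$ is needed for (5) to be tight in every dimension. For $n=1$ and $\delta=0$, evaluate the cost at $x_k\pm V$ and move by $2V$ towards the smaller value. Then $e_{k+1}\le e_k-V$ if $e_k\ge2V$, and $e_{k+1}\le4V$ otherwise. Hence $\Delta^\star\le4V$ for every κ.*

## IV. Conclusion

The minimax tracking error with two function values per round was determined up to absolute constants for $2\le\kappa\le\sqrt n$, and up to $\kappa=n$ when δ is small. It is attained by a constant-step iteration with $O(n)$ work per round. The upper bound holds for all parameters, but its sharpness in κ outside these ranges remains open. The constants in the lower bound were not optimised. The first construction changes the Hessian and the additive offset in every round, as the model allows, so smaller errors may be possible when these vary slowly.

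## Appendix

**Lemma 4.** *Let $n\ge2$, $r\ge8$, $v\in\mathbb R^n\setminus\{0\}$ and $Q=\sigma(I+\Xi\Xi^\top/(18r))$, where $\Xi\in\mathbb R^{n\times r}$ has i.i.d. standard Gaussian entries. For $z\ne0$, the variable $v^\top Qz$ has a density that is $C^1$ in $z$. Its score in $z$ is centred and has expected squared norm at most $6480\,r/\|z\|^2$.*

*Proof.* By scaling and a change of sign, assume that $\sigma=\|v\|=1$ and that $v^\top z\ge0$ at the point considered. Put $\lambda_\pm:=(\|z\|\pm v^\top z)/2$, so that $\lambda_+\ge\|z\|/2$ and $\|\nabla\lambda_\pm\|\le1$. The matrix $(vz^\top+zv^\top)/2$ has eigenvalues $\lambda_+,-\lambda_-,0,\dots,0$. By rotational invariance, $v^\top Qz$ has the law of $\mu+\beta(X-r)$, where $X,X'$ are independent $\chi^2_r$ variables and

$$\beta:=\frac{\lambda_+}{18r},\qquad\mu:=\frac{19}{18}v^\top z-\frac{\lambda_-(X'-r)}{18r}.$$

Let $q$ be the $\chi_r^2$ density and $s(x):=q'(x)/q(x)=(r-2-x)/(2x)$. Given $X'$, we have a location–scale family with score

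$$-\beta^{-1}\big[s(X)\nabla\mu+(1+(X-r)s(X))\nabla\beta\big].$$

From $\mathbb EX^{-1}=1/(r-2)$ and $\mathbb EX^{-2}=1/((r-2)(r-4))$, both coefficients in the bracket are centred, and

$$\mathbb E\,s(X)^2=\frac1{2(r-4)}\le\frac1r,\qquad\mathbb E(1+(X-r)s(X))^2=\frac{2r}{r-4}\le4.$$

Also $\mathbb E\|\nabla\mu\|^2\le2$, $\|\nabla\beta\|\le1/(18r)$ and $\beta\ge\|z\|/(36r)$. The expected squared norm of this score is therefore at most

$$2\Big(\frac2r+\frac4{(18r)^2}\Big)\frac{(36r)^2}{\|z\|^2}\le\frac{6480\,r}{\|z\|^2}.$$

Since $q$, $q'$ and $xq'(x)$ are bounded and continuous, we may differentiate under the expectation over $X'$. The unconditional score is then a conditional expectation of the score above, and Jensen's inequality finishes the proof. □

The next lemma gives a globally smooth and strongly convex form of the tube of [9].

**Lemma 5.** *There are absolute constants $\gamma,\varepsilon\in(0,1)$ such that, for $\kappa\ge2$, $1\le K\le\sqrt\kappa$, $\|\theta\|\le1$ and $\|W\|\le4$, there is a function $\Phi_{\theta,W}:\mathbb R^n\to\mathbb R$, jointly $C^2$ in $(x,\theta,W)$, with these properties:*

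*(a) $I\preceq\nabla^2\Phi\preceq\kappa I$.*

*(b) Its minimiser satisfies $\|x^\circ\|\le1$ and $a^\circ+W^\top b^\circ=\frac23\gamma\varepsilon\theta$.*

*(c) $\|\nabla_W\Phi(x)\|_{\rm F}\le K$ for all $x$, where $\|\cdot\|_{\rm F}$ is the Frobenius norm.*

*(d) $\nabla_\theta\Phi(x)=\lambda(x,W)\,a$, where the scalar λ satisfies $|\lambda(x,W)|\le\mathbf 1\{\|b-Wa\|\le2/K\}$.*

*Proof.* Let ψ be a smooth radial cut-off with values in $[0,1]$, equal to 1 on the unit ball and to 0 outside the ball of radius 2. Using the same radial profile in every dimension, we have $\|\nabla\psi\|,\|\nabla^2\psi\|\le C_0$ for an absolute constant $C_0\ge1$.

Let $B(x)=B_0(\|x\|)$, where $B_0=0$ on $[0,\frac12]$ and $B_0''$ is continuous, takes values in $[0,1]$ and equals 1 on $[\frac34,\infty)$. Then $0\preceq\nabla^2B\preceq I$, and $\nabla^2B\succeq I/4$ for $\|x\|\ge1$.

Set $\varepsilon:=1/(36C_0)$, $\gamma:=1/(600C_0)$, $u:=K(b-Wa)$ and

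$$h(x):=\sqrt{1+\|u\|^2}-\varepsilon\,\theta^\top a\,\psi(u),\qquad\Phi(x):=\tfrac34\|x\|^2+\gamma\big[\psi(x)h(x)+96C_0KB(x)\big].$$

Write $\nu:=u/\sqrt{1+\|u\|^2}-\varepsilon\,\theta^\top a\,\nabla\psi(u)$ for the partial gradient of $h$ in $u$.

(a) Suppose that $\|x\|\le2$. Along a unit direction, $u$ has a derivative $\dot u$ with $\|\dot u\|\le5K$. The second derivative of $\varepsilon\,\theta^\top a\,\psi(u)$ vanishes unless $\|u\|\le2$, and its absolute value is at most

$$2\varepsilon C_0\|\dot u\|+2\varepsilon C_0\|\dot u\|^2\le\tfrac1{36}+\tfrac1{12}\|\dot u\|^2.$$

The second derivative of $\sqrt{1+\|u\|^2}$ lies in $[0,\|\dot u\|^2]$. When $\|u\|\le2$, it is at least $5^{-3/2}\|\dot u\|^2\ge\|\dot u\|^2/12$. Hence $-I/36\preceq\nabla^2h\preceq28K^2I$. On the same ball, $|h|\le12K$ and $\|\nabla h\|\le6K$.

It follows that $\nabla^2(\psi h)=\psi\nabla^2h+E$ on $\mathbb R^n$, where $\|E\|\le24C_0K$ and $E=0$ unless $1\le\|x\|\le2$. Thus $E+96C_0K\nabla^2B\succeq0$, and

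$$I\preceq\big(\tfrac32-\tfrac\gamma{36}\big)I\preceq\nabla^2\Phi\preceq\big(\tfrac32+148\gamma C_0K^2\big)I\preceq\big(\tfrac32+\tfrac\kappa4\big)I\preceq\kappa I.$$

(b) Since $\|\nabla\Phi(0)\|=\gamma\varepsilon\|\theta\|$, part (a) gives $\|x^\circ\|\le\gamma\varepsilon<\frac12$. Near $x^\circ$ we have $\psi(x)=1$ and $B=0$, so stationarity reads

$$\tfrac32b^\circ+\gamma K\nu=0,\qquad\tfrac32a^\circ-\gamma KW^\top\nu=\gamma\varepsilon\,\psi(u)\,\theta .$$

The first equation gives $\|\nu\|\le\frac32\varepsilon\le\frac1{24}$. Therefore $\|u\|/\sqrt{1+\|u\|^2}\le\frac1{24}+\frac1{36}$, which forces $\|u\|<1$ and $\psi(u)=1$. Eliminating ν proves (b).

(c) We have $\nabla_W\Phi=-\gamma K\psi(x)\,\nu a^\top$. Where $\psi(x)\ne0$, both $\|\nu\|$ and $\|a\|$ are at most 2.

(d) We have $\nabla_\theta\Phi=-\gamma\varepsilon\,\psi(x)\psi(u)\,a$. □

**Lemma 6.** *Let $m\ge2$ and let $W$ have the prior of Section III-B. Fix finitely many $a_i,b_i\in\mathbb R^m$ and $\iota_i\ge0$ with $\sum_i\iota_i\le m^2K^2$. If $|\lambda_i(W)|\le\mathbf 1\{\|b_i-Wa_i\|\le2/K\}$, then*

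$$H:=\det\Big(I+\frac1m\sum_i\iota_i\lambda_i^2a_ia_i^\top\Big)\quad\text{satisfies}\quad\mathbb E[H^{m/2}]\le2\exp(2em^2).$$

*Proof.* For a set $\mathcal S$ of indices, let $\Gamma_{\mathcal S}$ be the Gram determinant of $(a_i)_{i\in\mathcal S}$, with $\Gamma_\emptyset=1$. The Cauchy–Binet formula gives

$$H=\sum_{\mathcal S}\Gamma_{\mathcal S}\prod_{i\in\mathcal S}\frac{\iota_i\lambda_i^2}m .$$

Suppose that $|\mathcal S|=j\ge1$ and $\Gamma_{\mathcal S}>0$. The density of $(Wa_i)_{i\in\mathcal S}$ is at most $2(m/2\pi)^{jm/2}\Gamma_{\mathcal S}^{-m/2}$, where the factor 2 accounts for the conditioning on $\|W\|<4$. A ball of radius $2/K$ in $\mathbb R^m$ has volume at most $(8\pi e/(mK^2))^{m/2}$. Therefore

$$\mathbb E\Big[\Big(\Gamma_{\mathcal S}\prod_{i\in\mathcal S}\lambda_i^2\Big)^{m/2}\Big]\le2\Big(\frac{4e}{K^2}\Big)^{jm/2}.$$

The same bound is trivial if $\mathcal S=\emptyset$ or $\Gamma_{\mathcal S}=0$. Minkowski's inequality in $L^{m/2}$ now yields

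$$\big(\mathbb E[H^{m/2}]\big)^{2/m}\le2^{2/m}\prod_i\Big(1+\frac{4e\,\iota_i}{mK^2}\Big)\le2^{2/m}\exp(4em).\qquad\square$$

**Proposition 7** (Standard inequalities)**.**

*(a) (Gaussian Poincaré [13].) If $U\sim\mathcal N(0,I_n)$ and $F$ is $C^1$, then $\operatorname{Var}F(U)\le\mathbb E\|\nabla F(U)\|^2$.*

*(b) ([14].) If $\Xi\in\mathbb R^{n\times r}$ has i.i.d. standard Gaussian entries, then $\mathbb P(\|\Xi\|\ge\sqrt n+\sqrt r+t)\le e^{-t^2/2}$ for $t\ge0$.*

*(c) (Hardy [15].) If $n\ge3$, $w\in\mathbb R^n$ and $p$ is a density with $\sqrt p\in H^1(\mathbb R^n)$, then*

$$\int\frac{p(\theta)}{\|\theta-w\|^2}\,d\theta\le\frac1{(n-2)^2}\int\|\nabla\log p\|^2\,p\,d\theta .$$

*(d) (Logarithmic Sobolev [16].) Let $P$ be $\mathcal N(0,I/m)$ conditioned on a non-empty open convex set. If $\varrho$ is a $C^1$ probability density with respect to $P$, then*

$$\int\varrho\log\varrho\,dP\le\frac1{2m}\int\|\nabla\log\varrho\|^2\,\varrho\,dP .$$
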